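\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\CJ}{\mathcal{J}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\Lp}{\mathcal{L}_{\geq 0}(\CX)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xopt}{x^\ast}

\title{A short convergence proof for the structured L-BFGS method ROSE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the structured L-BFGS method ROSE of Mannel and Aggrawal converges globally on non-convex problems in Hilbert space. One identity yields both spectral bounds for the L-BFGS operator, and one auxiliary step size handles the Armijo and the Wolfe--Powell line searches together. The resulting bound on the decrease per iteration implies global convergence at once, and the two theorems on linear convergence follow in a few more lines. The original continuity hypotheses on a neighborhood of the level set are not needed. In one case admitted by the original global theorem, the seed matrices have no upper bound. We show that the theorem fails there, and we prove a corrected version.
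\end{abstract}

\noindent\textbf{Mathematics Subject Classification} 65K05 $\cdot$ 90C26 $\cdot$ 90C48 $\cdot$ 90C53

\section{Introduction}

\subsection{Topic}

This paper is concerned with the convergence theory of an L-BFGS method for
\[
\min_{x\in\CX}\ \CJ(x),\qquad \CJ=\mathcal{D}+\mathcal{S},
\]
where $\CX$ is a real Hilbert space and $\CJ$ need not be convex. The method ROSE of Mannel and Aggrawal \cite{MA25} starts the L-BFGS recursion from a seed matrix $D_k+S_k$ whose summands model the Hessians of $\mathcal{D}$ and $\mathcal{S}$. Their main theorem \cite[Theorem~3.3]{MA25} asserts that the method is well-defined and that $\nabla\CJ(x_k)\to0$. Under further hypotheses they obtain linear rates \cite[Theorems~3.7 and~3.9]{MA25}.

We derive the main theorem from the inequality
\begin{equation}\label{eq_main}
\CJ(x_k)-\CJ(x_{k+1})\ \geq\ c\,\min\bigl\{\norm{\nabla\CJ(x_k)}^2,\ \norm{\nabla\CJ(x_k)}^{2+2c_2}\bigr\},
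\end{equation}
in which $c_2>0$ is a parameter of the method and $c>0$ does not depend on $k$. If $\CJ$ is bounded below, the left-hand side tends to zero, and hence so does the gradient.

\subsection{Related work}

The proofs in \cite{MA25} refer to the analysis of the predecessor method TULIP by Mannel, Aggrawal and Modersitzki, in particular to \cite[Lemmas~4.1 and~4.3, Theorem~4.8]{MAM24}. Such an analysis has to control the L-BFGS operator $B_k$ and the step size.

For the operator, \cite[Lemma~4.1]{MAM24} uses three arguments: an orthogonal decomposition for positive definiteness, the direct update formula for $\norm{B_k}$, and the inverse formula for $\norm{B_k^{-1}}$. Both recursions are also estimated in the recent work \cite[Proposition~6.1]{Z26}. Other approaches use traces and determinants \cite{LN89,L26} or compute eigenvalues of the inverse update \cite{LBOL20}. We use only the identity by which textbooks show that the inverse update is positive definite \cite[Section~6.1]{NW06}, and observe that it already contains both bounds.

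For backtracking, \cite{MA25} assumes that $\CJ$ or $\nabla\CJ$ is uniformly continuous on a $\delta$-neighborhood $\Omega_\delta$ of the level set. The role of this hypothesis is visible in Mannel's proof for a closely related method \cite[Theorem~4.10]{M24}, which does not assume a Lipschitz gradient. That proof argues by contradiction along a subsequence. For backtracking it examines the last rejected trial point, which may lie outside the level set, and for Wolfe--Powell steps it invokes a Zoutendijk-type theorem. We instead compare backtracking with the first step size at which the curvature condition holds. This is the classical Curry--Altman step, cf.\ \cite[Section~14.2]{OR70}. The resulting Lemma~\ref{lem_step} belongs in substance to the theory of efficient step sizes \cite{WW77}, and we claim no novelty for it. The passage from a gradient inequality to a linear rate goes back to Polyak \cite{P63}, and Theorem~\ref{thm_sc} uses a standard capture argument. The idea of tying the spectrum of the seed matrix to the current gradient, on which everything rests, is due to \cite{MAM24} and builds on the cautious updates of \cite{LF01}.

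\subsection{Main contributions}

\begin{itemize}
\item We prove the global convergence of ROSE by a single induction based on two short lemmas. The argument needs no subsequences and no Zoutendijk theorem, and the existence of the step sizes is part of it.
\item We obtain both theorems on linear convergence from the same estimates. In all three theorems, the hypotheses on $\Omega_\delta$ are dropped and the type of line search may change between iterations.
\item We show that \cite[Theorem~3.3]{MA25} is false under the second alternative of \cite[Assumption~3.1~6)]{MA25}, which concerns the parameter value $C_0=\infty$, and we repair that alternative. All other cases of the theorem are covered in full.
\end{itemize}

\subsection{Organization and notation}

Section~\ref{sec_method} recalls the method, Section~\ref{sec_conv} contains the proofs and the counterexample, and Section~\ref{sec_concl} concludes.

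As in \cite{MA25}, $x^Ty$ is the scalar product and $x^T$ is the functional $y\mapsto x^Ty$. The set $\Lp$ consists of the bounded, symmetric, positive semi-definite operators. For $M\in\Lp$, let $\lambda(M)$ and $\Lambda(M)=\norm{M}$ be the infimum and the supremum of $v^TMv$ over $\norm{v}=1$. For $K\geq1$ we put
\[
\CP(K):=\bigl\{M\in\Lp:\ K^{-1}\norm{v}^2\leq v^TMv\leq K\norm{v}^2\ \text{ for all }v\in\CX\bigr\}.
\]
Every $M\in\CP(K)$ is invertible with $M^{-1}\in\CP(K)$. We abbreviate $g_k:=\nabla\CJ(x_k)$.

\section{The structured L-BFGS method ROSE}\label{sec_method}

The input of the method consists of $x_0\in\CX$, a tolerance $\epsilon\geq0$, an integer $\ell\geq0$, and constants $c_0\in[0,\infty)$, $C_0\in[c_0,\infty]$ and $c_s,c_1,c_2>0$.

\medskip
\noindent\textbf{Algorithm ROSE} \cite{MA25}\textbf{.} Pick $S_0\in\Lp$ and $D_0=\tau I$ with $\tau>0$. For $k=0,1,2,\ldots$:
\begin{enumerate}
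\item Form $B_k$ from $B_k^{(0)}:=D_k+S_k$ by successive BFGS updates with those pairs $(s_j,y_j)$, $\max\{0,k-\ell\}\leq j<k$, that satisfy $y_j^Ts_j>c_s\norm{s_j}^2$.
\item Put $d_k:=-B_k^{-1}g_k$ and find $\alpha_k>0$ by a line search. Put $s_k:=\alpha_kd_k$, $x_{k+1}:=x_k+s_k$ and $y_k:=g_{k+1}-g_k$.
\item If $\norm{g_{k+1}}\leq\epsilon$, stop and return $x_{k+1}$.
\item Pick $S_{k+1}\in\Lp$. Put $z_k:=y_k-S_{k+1}s_k$ and
\[
\omega^l_{k+1}:=\min\bigl\{c_0,\,c_1\norm{g_{k+1}}^{c_2}\bigr\},\qquad
\omega^u_{k+1}:=\max\bigl\{C_0,\,(c_1\norm{g_{k+1}}^{c_2})^{-1}\bigr\}.
\]
With $P_{k+1}$ the projection of $\R$ onto $[\omega^l_{k+1},\omega^u_{k+1}]$, put
\begin{equation}\label{eq_T}
T_{k+1}:=\begin{cases}
[\omega^l_{k+1},\ \omega^u_{k+1}] & \text{if } z_k^Ts_k>0,\\
[\omega^l_{k+1},\ P_{k+1}(\norm{z_k}/\norm{s_k})] & \text{otherwise.}
\end{cases}
\end{equation}
\item Pick any $D_{k+1}\in\Lp$ with $\lambda(D_{k+1}),\Lambda(D_{k+1})\in T_{k+1}$.
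\end{enumerate}

\subsection{The update}

For $y^Ts>0$ let $\rho:=1/y^Ts$ and $V:=I-\rho ys^T$. The BFGS updates of $B\in\CP(K)$ and of $H=B^{-1}$ are
\begin{equation}\label{eq_update}
B_+=B-\frac{Bss^TB}{s^TBs}+\rho yy^T,\qquad H_+=V^THV+\rho ss^T.
\end{equation}
These symmetric operators are inverse to each other. Indeed, $B_+s=y$ gives $B_+V^T=B-Bss^TB/s^TBs$, and then $s^TV=0$ gives $B_+H_+=V+\rho ys^T=I$. Thus $H_k:=B_k^{-1}$ arises from $(B_k^{(0)})^{-1}$ by at most $\ell$ applications of the second formula in \eqref{eq_update}. This is the formula that the two-loop recursion evaluates, and it is the only one we estimate.

\subsection{The line search}

Fix $\beta\in(0,1)$ and $0<\sigma<\eta<1$. If a line search does not involve $\beta$ or $\eta$, that constant is chosen arbitrarily in its range. For a point $x$ and a direction $d$ let $\varphi(t):=\CJ(x+td)$ and $p:=-\varphi'(0)$. The Armijo condition and the curvature condition for $t>0$ are
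\begin{align}
\varphi(t)&\leq\varphi(0)-\sigma tp,\label{eq_armijo}\\
\varphi'(t)&\geq-\eta p.\label{eq_curv}
\end{align}
\emph{Backtracking} returns the first of $1,\beta,\beta^2,\ldots$ that satisfies \eqref{eq_armijo}. A \emph{Wolfe--Powell step} satisfies \eqref{eq_armijo} and \eqref{eq_curv}, and it is \emph{strong} if in addition $|\varphi'(t)|\leq\eta p$. All line searches try $t=1$ first.

\section{Convergence results}\label{sec_conv}

We treat global convergence in Section~\ref{sec_glob}, linear convergence in Section~\ref{sec_lin}, and the exceptional case in Section~\ref{sec_ex}.

\subsection{Global convergence of Algorithm ROSE}\label{sec_glob}

Let $\Omega:=\{x\in\CX:\CJ(x)\leq\CJ(x_0)\}$. This set may be non-convex and unbounded.

\begin{assumption}\label{ass_glob}\leavevmode
\begin{enumerate}
\item[1)] $\CJ$ is of class $C^1$ and $\inf\CJ>-\infty$.
\item[2)] There is $L>0$ with $\norm{\nabla\CJ(x)-\nabla\CJ(x')}\leq L\norm{x-x'}$ for all $x,x'\in\Omega$.
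\item[3)] $\sup_k\norm{S_k}<\infty$.
\item[4)] Each $\alpha_k$ is obtained by backtracking or is a (weak or strong) Wolfe--Powell step.
\item[5)] If $c_0=0$, then the seed matrices are invertible and $\sup_k\norm{(B_k^{(0)})^{-1}}<\infty$.
\item[6)] If $C_0=\infty$, then (a) the second interval in \eqref{eq_T} is used for all $k$, whatever the sign of $z_k^Ts_k$, or (b) $\sup_k\norm{D_k}<\infty$.
\end{enumerate}
\end{assumption}

\begin{remark}
This differs from \cite[Assumption~3.1]{MA25} in two places. Part 4) is weaker, because nothing is required on $\Omega_\delta$. Part 6)(b) replaces a condition on the Hessian of $\CJ$ that does not suffice for convergence, see Section~\ref{sec_ex}.
\end{remark}

The first lemma says that an update widens the spectral bounds by at most a fixed factor.

\begin{lemma}\label{lem_update}
Let $r\geq1$, $s\neq0$ and $\max\{\norm{s}^2,\norm{y}^2\}\leq r\,y^Ts$. If $H\in\CP(K)$, then $H_+\in\CP(5r^2K)$.
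\end{lemma}

\begin{proof}
Scaling $s$ and $y$ by a common factor does not change $H_+$, so let $y^Ts=1$. For $v\in\CX$ put $a:=s^Tv$ and $u:=v-ay$. By \eqref{eq_update},
\[
v^TH_+v=u^THu+a^2,
\]
which lies between $N/K$ and $KN$ for $N:=\norm{u}^2+a^2$. From $a^2\leq r\norm{v}^2$ and $\norm{u}\leq2r\norm{v}$ we get $N\leq5r^2\norm{v}^2$. From $v=u+ay$ we get $\norm{v}^2\leq2rN\leq5r^2N$.
\end{proof}

The second lemma covers all line searches.

\begin{lemma}\label{lem_step}
Let Assumption~\ref{ass_glob}~1) and 2) hold and put $\theta:=\min\{1,\beta(1-\eta)/L\}$. Let $x\in\Omega$, $g:=\nabla\CJ(x)\neq0$, $H\in\CP(K)$ and $d:=-Hg$. Then backtracking terminates and a strong Wolfe--Powell step exists. Every backtracking or Wolfe--Powell step $\alpha$ satisfies
\[
\alpha\geq\frac{\theta}{K}\qquad\text{and}\qquad\CJ(x)-\CJ(x+\alpha d)\geq\frac{\sigma\theta}{K^2}\norm{g}^2.
\]
\end{lemma}

\begin{proof}
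Since $p=g^THg=d^TH^{-1}d$, we have $0<\norm{g}^2\leq Kp$ and $\norm{d}^2\leq Kp$. If $t$ is a Wolfe--Powell step, then $x+td\in\Omega$, so
\[
(1-\eta)p\leq\varphi'(t)-\varphi'(0)\leq Lt\norm{d}^2\leq LKtp,\qquad\text{that is,}\qquad t\geq\frac{1-\eta}{LK}.
\]
As $\varphi$ is bounded below, the continuous function $\varphi'$ cannot stay below $-\eta p$. Let $t_\ast>0$ be the first point with $\varphi'(t_\ast)=-\eta p$. On $[0,t_\ast]$ we have $\varphi'\leq-\sigma p$, so \eqref{eq_armijo} holds on all of $(0,t_\ast]$. Hence $t_\ast$ is a strong Wolfe--Powell step, and backtracking terminates with $\alpha\geq\min\{1,\beta t_\ast\}$. The displayed bound, applied to $t=\alpha$ or to $t=t_\ast$, gives $\alpha\geq\theta/K$. By \eqref{eq_armijo}, the decrease is at least $\sigma\alpha p\geq\sigma\theta\norm{g}^2/K^2$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm_glob}
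Under Assumption~\ref{ass_glob} the following statements hold.
\begin{enumerate}
\item[1)] Every step of Algorithm ROSE can be carried out.
\item[2)] For $\epsilon=0$, the algorithm either stops at a stationary point or generates an infinite sequence. In the latter case $(\CJ(x_k))$ decreases strictly and converges, $\lim_{k\to\infty}\norm{\nabla\CJ(x_k)}=0$, and all cluster points of $(x_k)$ are stationary.
\item[3)] For $\epsilon>0$, the algorithm stops at a point $x_k$ with $\norm{\nabla\CJ(x_k)}\leq\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $g_0=0$, then $d_0=0$, the unit step is accepted, and the algorithm returns $x_1=x_0$. Let $g_0\neq0$. We prove 1) and \eqref{eq_main} by induction. Suppose that $x_0,\ldots,x_k$ have been generated with strictly decreasing values of $\CJ$ and that the algorithm has not stopped. Then these points lie in $\Omega$, the steps between them are nonzero, and $g_k\neq0$. Put $\kappa_k:=\max\{1,\norm{g_k}^{-c_2}\}$.

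\emph{The seed.} For $k\geq1$ we have $\omega_k^l\leq c_0\leq C_0\leq\omega_k^u$, hence $\omega_k^l\in T_k\subset[\omega_k^l,\omega_k^u]$. So $D_k$ can be chosen, and every choice satisfies
\[
\min\{c_0,c_1\}\,\kappa_k^{-1}\leq\lambda(D_k)\leq\Lambda(D_k)\leq\max\{C_0,c_1^{-1}\}\,\kappa_k.
\]
The $S_k$ are positive semi-definite and uniformly bounded, so
\begin{equation}\label{eq_seed}
B_k^{(0)}\in\CP(C\kappa_k)\qquad\text{with $C\geq1$ independent of $k$.}
\end{equation}
If $c_0=0$, the lower bound in \eqref{eq_seed} comes from Assumption~\ref{ass_glob}~5) instead. If $C_0=\infty$, the upper bound comes from 6), where in case (a) we use $\Lambda(D_k)\leq\max\{c_0,\norm{z_{k-1}}/\norm{s_{k-1}}\}\leq\max\{c_0,L+\norm{S_k}\}$. We take $C$ large enough to cover $B_0^{(0)}=\tau I+S_0$ as well.

\emph{The step.} Every pair used for $B_k$ satisfies $y_j^Ts_j>c_s\norm{s_j}^2$ and $\norm{y_j}\leq L\norm{s_j}$. Lemma~\ref{lem_update} with $r:=\max\{1,1/c_s,L^2/c_s\}$ therefore gives $H_k\in\CP\bigl((5r^2)^\ell C\kappa_k\bigr)$. By Lemma~\ref{lem_step}, the step size $\alpha_k$ exists and
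\[
\CJ(x_k)-\CJ(x_{k+1})\geq c\,\frac{\norm{g_k}^2}{\kappa_k^2}>0,\qquad c:=\frac{\sigma\theta}{(5r^2)^{2\ell}C^2}.
\]
This is \eqref{eq_main}, and the induction is complete.

If the algorithm does not stop, then $(\CJ(x_k))$ is decreasing and bounded below, hence convergent, and \eqref{eq_main} gives $g_k\to0$. Together with the stopping test and the continuity of $\nabla\CJ$, this proves 2) and 3).
\end{proof}

\begin{remark}\label{rem_glob}\leavevmode
\begin{enumerate}
\item[1)] Summing \eqref{eq_main} shows that for $0<\epsilon\leq1$ the algorithm performs at most $1+c^{-1}(\CJ(x_0)-\inf\CJ)\,\epsilon^{-2-2c_2}$ iterations.
\item[2)] Assumption~\ref{ass_glob}~6) serves only to make $C$ independent of $k$. Without it, the same induction shows that the algorithm is well-defined, that each $H_k$ lies in some $\CP(K_k)$, and that $\CJ$ decreases strictly at every step from a non-stationary point.
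\end{enumerate}
\end{remark}

\subsection{Rate of convergence of Algorithm ROSE}\label{sec_lin}

The next assumption is implied by \cite[Assumption~3.5]{MA25}. It does not involve part 6) of Assumption~\ref{ass_glob}, so the two theorems below contain \cite[Theorems~3.7 and~3.9]{MA25} without exception.

\begin{assumption}\label{ass_lin}\leavevmode
\begin{enumerate}
\item[1)] Parts 1)--5) of Assumption~\ref{ass_glob} hold.
\item[2)] $\epsilon=0$, and the algorithm does not stop.
\item[3)] $K:=\sup_k\max\{\norm{B_k},\norm{B_k^{-1}}\}<\infty$.
\end{enumerate}
\end{assumption}

By Remark~\ref{rem_glob}~2) we then have $H_k\in\CP(K)$ for all $k$, the limit $\CJ^\ast:=\lim_k\CJ(x_k)$ exists, and $\Delta_k:=\CJ(x_k)-\CJ^\ast$ is positive. Lemma~\ref{lem_step} gives
\begin{equation}\label{eq_grad}
\alpha_k\geq\frac{\theta}{K}\qquad\text{and}\qquad\norm{g_k}^2\leq\frac{K^2}{\sigma\theta}\,\Delta_k\to0.
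\end{equation}
The Armijo condition and $\norm{s_k}\leq\alpha_kK\norm{g_k}$ give
\[
\Delta_k-\Delta_{k+1}\geq\frac{\sigma\alpha_k}{\norm{B_k}}\norm{g_k}^2\geq\frac{\sigma}{K^2}\norm{g_k}\norm{s_k}.
\]
Hence, for each single index $k$ and each $\nu>0$,
\begin{equation}\label{eq_onestep}
\nu\Delta_k\leq\norm{g_k}^2\quad\Longrightarrow\quad
\Delta_{k+1}\leq\Bigl(1-\frac{\sigma\alpha_k\nu}{\norm{B_k}}\Bigr)\Delta_k
\quad\text{and}\quad
\norm{s_k}\leq\frac{K^2}{\sigma}\sqrt{\frac{\Delta_k}{\nu}}.
\end{equation}

\subsubsection{Linear convergence under a Kurdyka--\L ojasiewicz-type inequality}

\begin{theorem}\label{thm_kl}
Let Assumption~\ref{ass_lin} hold, and let $\mu>0$ and $\bar k$ be such that $\mu\Delta_k\leq\norm{g_k}^2$ for all $k\geq\bar k$. Then there is $\xopt\in\CX$ such that
\begin{enumerate}
\item[1)] $\nabla\CJ(\xopt)=0$ and $\CJ(\xopt)=\CJ^\ast$;
\item[2)] $x_k\to\xopt$ r-linearly;
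\item[3)] $g_k\to0$ r-linearly;
\item[4)] $\Delta_{k+1}\leq q_k\Delta_k$ for all $k\geq\bar k$, where $q_k:=1-\sigma\alpha_k\mu/\norm{B_k}$ satisfies $\sup_kq_k<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq_grad} we have $q_k\leq q:=1-\sigma\theta\mu/K^2<1$, so \eqref{eq_onestep} gives 4). In particular $q>0$ and $\Delta_k=O(q^k)$. By \eqref{eq_grad} and \eqref{eq_onestep}, both $\norm{g_k}$ and $\norm{s_k}$ are $O(q^{k/2})$. The first bound is 3). The second shows that $(x_k)$ has a limit $\xopt$ with $\norm{x_k-\xopt}\leq\sum_{j\geq k}\norm{s_j}=O(q^{k/2})$, which is 2). Continuity gives 1).
\end{proof}

\subsubsection{Linear convergence under local strong convexity}

We call $\CJ$ \emph{$\mu$-strongly convex} on a convex set $\CN$, where $\mu>0$, if $\CJ-\mu\norm{\cdot}^2$ is convex there. This implies
\begin{equation}\label{eq_sc}
\CJ(x')\geq\CJ(x)+\nabla\CJ(x)^T(x'-x)+\mu\norm{x'-x}^2\qquad\text{for all }x,x'\in\CN.
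\end{equation}

\begin{theorem}\label{thm_sc}
Let Assumption~\ref{ass_lin} hold, and let $\CJ$ be $\mu$-strongly convex on a convex neighborhood $\CN$ of a cluster point $\xopt$ of $(x_k)$. Then $\CJ(\xopt)=\CJ^\ast$ and
\begin{enumerate}
\item[1)] $\CJ(x)\geq\CJ(\xopt)+\mu\norm{x-\xopt}^2$ for all $x\in\CN$;
\item[2)] $x_k\to\xopt$ r-linearly;
\item[3)] $g_k\to0$ r-linearly;
\item[4)] $\Delta_{k+1}\leq q_k\Delta_k$ whenever $x_k\in\CN$, where $q_k:=1-2\sigma\alpha_k\mu/\norm{B_k}$ satisfies $\sup_kq_k<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Continuity and \eqref{eq_grad} give $\CJ(\xopt)=\CJ^\ast$ and $\nabla\CJ(\xopt)=0$. So 1) is \eqref{eq_sc} at $x=\xopt$. Let $x_k\in\CN$. Then \eqref{eq_sc} with $x=x_k$ and $x'=\xopt$ yields
\[
\Delta_k\leq\norm{g_k}\norm{x_k-\xopt}-\mu\norm{x_k-\xopt}^2\leq\frac{\norm{g_k}^2}{4\mu}.
\]
Thus \eqref{eq_onestep} applies for every $\nu\in(0,4\mu]$. The choice $\nu=2\mu$ and \eqref{eq_grad} give 4). The choice $\nu=\mu$ and 1) give
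\[
\norm{x_{k+1}-\xopt}\leq\norm{x_k-\xopt}+\norm{s_k}\leq\Bigl(1+\frac{K^2}{\sigma}\Bigr)\sqrt{\frac{\Delta_k}{\mu}}.
\]
Since $\Delta_k\to0$, for large $k$ the inclusion $x_k\in\CN$ implies $x_{k+1}\in\CN$. As $\xopt$ is a cluster point, all but finitely many iterates lie in $\CN$. Theorem~\ref{thm_kl} now gives 2) and 3).
\end{proof}

\begin{remark}
The proof allows the factor $4$ in place of $2$ in $q_k$. Hence 2)--4) also hold as stated if strong convexity is normalized with $\mu/2$ in \eqref{eq_sc}. The constant in 1) is then $\mu/2$.
\end{remark}

\subsection{Failure of convergence for unbounded seed matrices}\label{sec_ex}

In place of our condition 6)(b), \cite[Assumption~3.1~6)]{MA25} admits $C_0=\infty$ whenever $\CJ$ is of class $C^2$ and the operators
\[
\overline{G_k}:=\int_0^1\nabla^2\CJ(x_k+ts_k)\,\mathrm{d}t-S_k
\]
are positive semi-definite and uniformly bounded. However, $T_{k+1}$ is then unbounded as soon as $z_k^Ts_k>0$. The following example shows that parts 2) and 3) of \cite[Theorem~3.3]{MA25} fail in this case, for each of the line searches and with diagonal $D_k$.

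\begin{example}
Let $\CX=\R^2$, $\CJ(x)=\frac12\norm{x}^2$ and $S_k=0$, so that $\overline{G_k}=I$. Take $\ell=0$, $c_0=1$, $C_0=\infty$, $\sigma\leq\frac12$, $\eta\geq\frac34$ and $0\leq\epsilon<\frac13$. Then \cite[Assumption~3.1]{MA25} holds. Let $x_0=(1,1)$ and $D_k=\operatorname{diag}(2,\,2\cdot4^k)$. We claim that the iterates are
\[
x_k=(2^{-k},b_k),\qquad b_k:=\prod_{j=0}^{k-1}\bigl(1-\tfrac12\,4^{-j}\bigr)\geq1-\tfrac12\sum_{j=0}^\infty4^{-j}=\tfrac13.
\]
At such a point, $d_k=-\frac12(2^{-k},4^{-k}b_k)$ and $p=d_k^TD_kd_k=\frac12\,4^{-k}(1+b_k^2)\leq4^{-k}$. Hence $p/4\leq\norm{d_k}^2\leq p/2$, and so
\[
\varphi(1)-\varphi(0)=-p+\tfrac12\norm{d_k}^2\leq-\sigma p,\qquad|\varphi'(1)|=p-\norm{d_k}^2\leq\eta p.
\]
Every line search therefore accepts $\alpha_k=1$, which gives the claimed $x_{k+1}$. Moreover $z_k=s_k\neq0$, so $T_{k+1}\supset[1,\infty)$ and $D_{k+1}$ is admissible. Since $\norm{g_k}\geq\frac13$ for all $k$, the algorithm never stops and the gradients do not tend to zero.
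\end{example}

\begin{remark}
The example does not apply to TULIP, which imposes the additional bound
\[
\Lambda(D_{k+1})\leq P_{k+1}\bigl(\norm{z_k}^2/z_k^Ts_k\bigr)\qquad\text{if }z_k^Ts_k>0.
\]
Suppose that this bound is imposed in ROSE, too, and that the condition on $\overline{G_k}$ is read with $S_{k+1}$ in place of $S_k$, so that $z_k=\overline{G_k}s_k$. Positive semi-definiteness gives $\norm{z_k}^2\leq\norm{\overline{G_k}}\,z_k^Ts_k$. In both cases of \eqref{eq_T} it follows that $\norm{D_{k+1}}\leq\max\{c_0,\norm{\overline{G_k}}\}$. Thus Assumption~\ref{ass_glob}~6)(b) holds, and Theorem~\ref{thm_glob} covers this corrected form of the original hypothesis.
\end{remark}

\section{Conclusions}\label{sec_concl}

The convergence theory of ROSE reduces to two facts. A cautious update changes the spectral bounds by at most a fixed factor, and a direction generated by an operator in $\CP(K)$ decreases the objective by at least a fixed multiple of $\norm{\nabla\CJ(x_k)}^2/K^2$. Together they yield global convergence, an iteration bound and both linear rates, with Lipschitz continuity required only on the level set. If the safeguard $C_0$ is removed, some other upper bound on the seed matrices has to take its place.

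\end{document}
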